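# The Attention Order of Sparse Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence task is $s$-sparse if every input has $s$ *anchor* tokens such that deleting any other tokens leaves the output unchanged. Recent guarantees for length generalization rest on this property. They presuppose a model that solves the task, although the model is not told where the anchors are.

We ask how many tokens an attention head must score jointly to solve every $s$-sparse task. The natural guess is $s$. We show that the answer is $\Theta(s^2\log(kN))$ for alphabet size $k$ and length $N$, whenever $s\ge 9$ and both $k$ and $N$ exceed a fixed power of $s\log(kN)$. The lower bound holds for softmax attention with arbitrary scores and values.

We also obtain tight bounds in two other settings. For permutation-invariant tasks the answer is $\Theta(s^2\log k)$, and one head works at all lengths. For hard attention with constant error, over arbitrary alphabets, it is $\Theta(s^2\log N)$.

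## 1 Introduction

Transformers often fail on inputs longer than those they were trained on (Anil et al., 2022). A leading explanation for the cases where they succeed is sparsity: each output depends on only a few tokens.

Two recent frameworks make this precise in different ways. Awasthi et al. (2025) treat sparsity as a property of the *task*: every input has a small anchor set that fixes the output. They prove that a one-layer model length-generalizes if it has a large margin on short random subsequences containing the anchors. Golowich et al. (2025) also build sparsity into the *model*. They study heads that attend to small tuples of tokens, and assume that such a head fits the data.

It is tempting to identify the two notions, since a head over $s$-tuples could simply attend to the anchors. But a head ranks tuples by a score that depends on the tuple alone, while being an anchor set depends on the rest of the input. Rock–paper–scissors shows the difficulty. The winner of each pair of moves is an anchor for that pair, yet no ranking of the three moves picks all three winners.

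This raises the question: **can attention find the anchors of every sparse task, and how large must its tuples be?** We call the tuple size the *order* of the head.

**Our results.** We determine the required order up to constant factors.

1. Every $s$-sparse task is solved at length $N$ by one head of order $O(s^2\log(kN))$. For permutation-invariant tasks, one head of order $O(s^2\log k)$ is correct at all lengths without positional information (Theorem 3.1).

2. Both bounds are tight, even for softmax heads with unbounded precision and no margin requirement (Theorem 4.1). Order one suffices for $s=1$, but $s=2$ already forces order $\Omega(\log k)$. For a single fixed task, the order can be forced to grow as $s^2\log N$ over an exponentially long range of lengths.

3. If constant error on a given distribution is allowed, order $O(s^2\log N)$ suffices for any alphabet (Theorem 3.3). This is also tight. Below it there are tasks on which hard heads do little better than guessing and softmax heads have almost no expected margin (Theorem 4.4).

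4. Permutation-invariant tasks of constant sparsity can be learned in quasi-polynomial time without anchor annotations (Corollary 3.4).

Section 1.1 discusses earlier work and Section 2 defines the model. Sections 3 and 4 give the upper and lower bounds, and Section 5 concludes.

### 1.1 Related Work

**Attention.** Higher-order attention is studied by Sanford et al. (2023) and Chakrabarti et al. (2026). Our heads are modelled on the sparse functional attention of Golowich et al. (2025). Hsu and Xu (2026) and Rajaraman et al. (2026) prove lower bounds for one attention layer by clearing softmax denominators and bounding the degree of the resulting polynomial. We start the same way. For $s$-sparse tasks, however, the usual parity obstruction gives only order $s$, with no dependence on $k$ or $N$.

**Teaching and Compression.** Anchor sets satisfy a version of the non-clashing condition of Kirkpatrick et al. (2019). The closest precedent for our lower bounds is Simon (2022), who uses tournaments to separate non-clashing from recursive teaching by a logarithmic factor. The preprint arXiv:2612.25536 compares stable compression schemes with schemes that take the first applicable message of a fixed list. It proves a constant-factor gap and reports a quadratic gap from other recent work.

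Those results concern exact selection by a fixed order within a chosen concept class. Our tasks must be sparse on *all* sequences. We obtain the quadratic and logarithmic factors simultaneously, and prove them against softmax and, separately, under constant error.

**Techniques.** The exact upper bound adapts the clique-versus-independent-set argument of Yannakakis (1991) and the decision-list peeling of Rivest (1987). Mande et al. (2024) connect the former problem to finding the source of a tournament. The randomized version follows ideas of Clarkson (1995) and Cai (2007). The exact lower bound combines a growth argument in the style of Beigel (1994) with the alternating-sum obstruction for parity (Minsky and Papert, 1969).

## 2 A Framework for Finding Anchors

Let $\Sigma$ be an alphabet of size $k\ge2$ and let $\Gamma$ be a finite set of outputs. For $x\in\Sigma^N$ and $I\subseteq[N]$, write $x_I$ for the subsequence at the positions in $I$. Logarithms are to base 2.

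**Definition 2.1** (Sparse Functions; Awasthi et al., 2025). A function $f:\Sigma^*\to\Gamma$ is *$s$-sparse* if every $x$ has an *anchor set* $A(x)$ of at most $s$ positions such that $f(x_I)=f(x)$ for all $I\supseteq A(x)$.

### 2.1 Modeling Higher-Order Heads

Identify $x$ with the set $\{(i,x_i): i\in[N]\}$. A *view* of $x$ is a subset of this set, possibly empty. We write it as $(I,x_I)$.

**Definition 2.2** (Heads). A *head of order $d$* assigns a real score $w(I,x_I)$ and a value $v(I,x_I)$ to every possible view with $|I|\le d$.

- A *hard* head has values in $\Gamma$. It outputs the value of the highest-scoring view of $x$, breaking ties by a fixed total order on views.
- A *soft* head, for $\Gamma=\{\pm1\}$, has real values. It is correct on $x$ if $f(x)z(x)>0$, where
$$z(x)=\frac{\sum_{|I|\le d}e^{w(I,x_I)}\,v(I,x_I)}{\sum_{|I|\le d}e^{w(I,x_I)}}.\tag{1}$$

A head is *position-free* if $w$ and $v$ depend only on the multiset of tokens in $x_I$.

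The model analyzed by Awasthi et al. (2025) corresponds to a position-free soft head of order one. At any fixed length, a soft head can imitate a hard head arbitrarily well: replace the scores by ranks and multiply by a large constant. Upper bounds for hard heads therefore carry over to soft heads, and exact lower bounds carry over in the other direction.

For $s=1$, order one suffices. List all $kN$ pairs $(i,a)$ in order of $i$, so that every input is a subsequence of the list. Give the list's anchor the highest score, delete it, and repeat. When the anchor set is empty, give the next score to the empty view and lower scores to all remaining views. The best view of any $x$ is then an anchor set of a supersequence of $x$, so it determines $f(x)$.

## 3 Upper Bounds on the Order

Our first result is that a fixed ranking of short subsequences always selects one with the right answer.

**Theorem 3.1** (Exact Upper Bound). *Let $f$ be $s$-sparse.*

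*(a) For every $N$, some hard head of order at most $6s^2\log(kN+1)$ computes $f$ on $\Sigma^N$.*

*(b) If $f$ is permutation-invariant, some position-free hard head of order at most $6s^2\log(k+1)$ computes $f$ on all of $\Sigma^*$.*

*In both cases one may take $v(I,x_I)=f(x_I)$.*

The proof uses the following lemma, proved in Appendix B.

**Lemma 3.2** (Isolation). *Let $\mathcal F$ be a nonempty finite family of sets. Suppose each $X\in\mathcal F$ has a label $f(X)$ and an anchor $A(X)\subseteq X$, there are at most $K$ distinct anchors, and*
$$A(X)\subseteq Y\ \text{ and }\ A(Y)\subseteq X\quad\Longrightarrow\quad f(X)=f(Y).\tag{2}$$
*Then there are $X^*\in\mathcal F$ and a union $W$ of at most $5\log K+1$ anchors such that $A(X^*)\subseteq W\subseteq X^*$ and every member of $\mathcal F$ containing $W$ has label $f(X^*)$.*

*Proof of Theorem 3.1.* Given a family as in the lemma, obtain $W_1$ and $X_1^*$, discard the members containing $W_1$, and repeat until none remain. Each step discards at least one member. If $W_t$ is the first set of the resulting list contained in $X$, then $X$ was still present at step $t$. Hence $f(X)=f(X_t^*)$.

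For (a), take $\mathcal F=\Sigma^N$, with inputs and anchors regarded as sets of position–token pairs. Under the hypothesis of (2), the union of the two anchors is a common subsequence containing both, so (2) holds. We may take $K=(kN+1)^s$. Thus
$$|W_t|\le s(5\log K+1)\le6s^2\log(kN+1).$$
Give the view $W_t$ score $-t$, and give unlisted views lower scores. Since $A(X_t^*)\subseteq W_t\subseteq X_t^*$, the subsequence spelled by $W_t$ has output $f(X_t^*)$, as required.

For (b), suppose a token occurs more than $s$ times. One occurrence lies outside the anchor set and can be deleted without changing $f$. So $f(x)$ depends only on
$$X(x)=\{(a,t): 1\le t\le s,\ a\text{ occurs at least }t\text{ times in }x\}.$$
Let $\mathcal F$ consist of these sets. They represent the multisets with multiplicities at most $s$, they are closed under union, and inclusion between them is multiset inclusion. Let $A(X)$ represent the anchor tokens of a fixed ordering of the multiset. Condition (2) holds as before, now with $K=(k+1)^s$. Give score $-t$ to every view whose multiset is $W_t$, and lower scores to the others. $\square$

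### 3.1 Extension to Small Error

If a small error is allowed, the alphabet drops out of the bound.

**Theorem 3.3** (Distributional Upper Bound). *Let $f$ be $s$-sparse, let $\mathcal D_N$ be a distribution on $\Sigma^N$, and let $0<\varepsilon<1$. Put $T=\lceil2s\log(N+1)+\log(1/\varepsilon)\rceil$. Some hard head of order $2sT$ has error at most $\varepsilon$ on $\mathcal D_N$.*

*Proof.* A *candidate* is a set of at most $s$ positions. On input $x$, candidate $A$ has *color* $f(x_A)$, and it *eliminates* candidate $B$ if $f(x_{A\cup B})\ne f(x_B)$. Of two candidates with different colors, at least one eliminates the other.

Draw $T$ independent uniform orderings of all pairs of candidates, and select pairs in $T$ rounds. A candidate is *alive* if no member of a previously selected pair eliminates it. A *conflict* is a pair of alive candidates with different colors. In round $t$, select the first conflict in the $t$-th ordering, and stop if there is none.

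Given two conflicts, possibly equal, some member of one differs in color from some member of the other. So at least one of them, if selected, destroys the other. A uniformly random conflict therefore destroys at least half of the conflicts in expectation. After $T$ rounds, a conflict remains with probability at most $(N+1)^{2s}2^{-T}\le\varepsilon$. By averaging, fix orderings for which this bound holds over $x\sim\mathcal D_N$.

Let $I$ be the union of the selected candidates, so $|I|\le2sT$. No selected candidate eliminates the anchor set of $x$. The same holds for the anchor set of $x_I$, because the selected candidates lie in $I$. If no conflict remains, these two anchor sets have the same color, so $f(x_I)=f(x)$.

It remains to select $I$ with one head. Call a sequence of at most $T$ pairs *legal* if each pair is a conflict once its predecessors have been selected. Legality depends only on the tokens in the union of the sequence. Order the sequences lexicographically, using the $t$-th ordering in place $t$ and putting each sequence after its proper extensions. The procedure above produces the first legal sequence.

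Score $(I,x_I)$ by minus the rank of the first legal sequence with union $I$, using a lower score if there is none. Give it value $f(x_I)$. $\square$

### 3.2 A Training Recipe Without Anchors

The robust training of Awasthi et al. (2025) uses known anchors to generate its data. The list of Theorem 3.1(b) can be fitted from input–output pairs alone.

**Corollary 3.4** (Learning). *Let $f$ be permutation-invariant and $s$-sparse. Put $d=\lfloor6s^2\log(k+1)\rfloor$ and $M=(k+1)^d$. Given $O((M\log(M|\Gamma|)+\log(1/\delta))/\varepsilon)$ labelled examples from any distribution on $\Sigma^*$, one can find a position-free hard head of order $d$ that has error at most $\varepsilon$ with probability at least $1-\delta$. The running time is polynomial in $M$ and the total length of the examples.*

*Proof.* We use Rivest's greedy algorithm. Find a multiset of size at most $d$ such that the remaining examples containing it form a nonempty set with a single label. Lemma 3.2 guarantees that one exists. Append it to the list with that label, remove those examples, and repeat. Finally, append the unused multisets with arbitrary labels.

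The result agrees with the sample. There are at most $M!\,|\Gamma|^M$ such lists, so a union bound gives the error guarantee. $\square$

Such a head also length-generalizes without any margin assumption. The $(N,n)$-perturbation of Awasthi et al. (2025) keeps the anchors, and keeps each other position independently with probability at least $n/N$. It retains the winning view with probability at least $(n/N)^d$, and then any mistake on the long input is repeated. Error $\varepsilon$ on the perturbation thus implies error at most $\varepsilon(N/n)^d$ at length $N$.

## 4 Lower Bounds on the Order

We now show that every factor in Theorem 3.1 is needed.

**Theorem 4.1** (Exact Lower Bound). *The following hold for both soft and hard heads, with absolute implied constants.*

*(a) Let $s\ge2$ and $k\ge s^{12}\log^6k$. There is a permutation-invariant $s$-sparse $f:\Sigma^*\to\{\pm1\}$ that requires order $\Omega(s^2\log k)$ at every length $N\ge s^6\log^3k$.*

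*(b) Let $s\ge9$. There is an $s$-sparse $f:\Sigma^*\to\{\pm1\}$ that requires order $\Omega(s^2\log N)$ at every length $N\ge2$ satisfying $N\ge s^{12}\log^6N$ and $s^6\log^3N\le k$.*

Use (a) when $k\ge N$ and (b) otherwise. With Theorem 3.1, this shows that the worst-case order is $\Theta(s^2\log(kN))$ whenever $s\ge9$ and $\min(k,N)\ge s^{12}\log^6(kN)$.

The tasks are built from iterated rock–paper–scissors. Fix $q\in\{3,4\}$. A *player* is a string in $\mathbb Z_q^h$. Player $p$ *beats* $p'$ if $p_t=p'_t+1$ at the first index $t$ where they differ. A *chain* is a set of players linearly ordered by this relation. We need the following analogue of Schütte's property for tournaments (Erdős, 1963), proved in Appendix B.

**Lemma 4.2** (Extension). *For every chain of at most $h$ players, some player beats all of its members.*

### 4.1 The Hard Tasks

Both tasks are card games. Every non-blank token represents *piece $i$ of card $j$*, where $i\in[m]$, and carries a *share* in $\mathbb Z_3=\{0,+1,-1\}$. If some piece $(j,i)$ occurs twice in $x$, whatever it carries, set $f(x)=+1$.

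Otherwise, call a card *complete* if all its pieces occur. Its *status* is the sum of its shares. It is *active* if it is complete and has nonzero status. Each version below specifies an asymmetric relation "beats" between complete cards, determined by the subsequence formed by their pieces. If there are active cards and this relation orders them linearly, $f(x)$ is the status of the top one. In all other cases $f(x)=+1$.

This task is $3m$-sparse. Two occurrences of the same piece form an anchor set. If there are none, deleting tokens only removes active cards and preserves the relation among those that remain. We may then take as anchors:

- nothing, if no card is active;
- the pieces of the top card, if the active cards are linearly ordered;
- the pieces of two incomparable active cards, or of three that form a directed triangle, otherwise.

The last case is exhaustive because a tournament without directed triangles is a linear order.

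**Version (a): players in the tokens.** Put $q=4$, $m=\lfloor s/2\rfloor$, $\ell=\lfloor\frac14\log k\rfloor$, $h=m\ell$ and $\theta=4m^2h^3$. There are $\theta$ cards. Each piece also carries a string in $\mathbb Z_4^\ell$, and the $m$ strings of a card concatenate to its player. Cards are compared by their players. If the players are equal, the smaller card index wins.

There are no directed triangles. This is clear if the three players are equal. Otherwise, consider the first index at which they are not all equal. If two agree there, the third card relates to both in the same way. If all three differ, a cycle would imply $3\equiv0\pmod4$.

The task is therefore $2m$-sparse, and it is permutation-invariant. Also $m\theta=4m^6\ell^3\le s^6\log^3k/1024$. So $m\theta\le N$, and the $3m\theta4^\ell$ tokens and a blank fit in $\Sigma$. Unused letters are treated as blanks.

**Version (b): players in the positions.** Put $q=3$, $b=\lfloor s/9\rfloor$ and $m=3b$. There are $\lfloor(k-1)/(3m)\rfloor$ cards, and tokens carry only shares. To compare two cards, each $i\in[m]$ votes for the card whose $i$-th piece occurs later. The voters are grouped into $b$ consecutive triples, and the first triple that is not unanimous decides by majority. If all triples are unanimous, the smaller card index wins. This task is $s$-sparse and does not depend on $N$.

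At length $N$, put $\ell=\lfloor\frac14\log N\rfloor$, $h=b\ell$ and $\theta=4m^2h^3$. Then $m\theta\le s^6\log^3N/1024$. So at least $\theta$ cards are available, and $m\theta3^\ell\le N$.

**Encoding configurations.** A *configuration* $c=((p_j,\sigma_j))_{j\in[\theta]}$ gives each of the first $\theta$ cards a player and a status. Independently for each $j$, draw shares $r_{j,1},\dots,r_{j,m}$ uniformly subject to having sum $\sigma_j$. We build a random input $x(c)\in\Sigma^N$, with blanks in all unused positions.

In version (a), each piece has a fixed position and carries its share and its block of $p_j$.

In version (b), reserve a zone of $\theta3^\ell$ positions for each $i\in[m]$, indexed by pairs $(u,j)\in\mathbb Z_3^\ell\times[\theta]$. In the three zones of a triple, list these positions in lexicographic order of $(u+g\mathbf 1,j)$, for $g=0,1,2$ respectively, with digits ordered $0<1<2$. Split $p_j$ into $b$ blocks of length $\ell$. If the $t$-th block is $u$, place each piece in the $t$-th triple of card $j$ at position $(u,j)$ of its zone.

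If two cards have equal $t$-th blocks, the $t$-th triple is unanimous. If the blocks first differ at digits $a+1$ and $a$, the card with digit $a+1$ comes later for exactly two values of $g$. So in both versions, cards compare as their players do, with ties broken by index.

Both encodings have the following property.

**(L)** Each position is either always blank or is *owned* by one pair $(j,i)$. In the latter case its content is a function of $p_j$ and $r_{j,i}$.

### 4.2 Proof of Theorem 4.1

We show that a correct soft head has order $d\ge mh$. This is $\Omega(s^2\log k)$ in version (a) and $\Omega(s^2\log N)$ in version (b).

Suppose $d<mh$. Let $P(x)$ be the numerator of (1), so $f(x)P(x)>0$ for all $x\in\Sigma^N$. Define $\Phi(c)=\mathbb E\,P(x(c))$, and write $\Phi=\sum_{|I|\le d}\Phi_I$ according to the terms of $P$.

By (L), each $\Phi_I$ depends on at most $d$ entries of $c$. Any $m-1$ shares of a card are uniform regardless of its status. So $\Phi_I$ depends on $\sigma_j$ only if $I$ contains positions owned by all of $(j,1),\dots,(j,m)$. Hence it depends on at most $\lfloor d/m\rfloor\le h-1$ statuses.

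The *active players* of $c$ are the players of its cards with nonzero status. Let $M_t$ be the maximum of $|\Phi(c)|$ over configurations whose active players form a chain of size at most $t$. We have $M_0>0$, since $f=+1$ when no card is active.

**Step 1: allowing one more player multiplies the maximum.** We claim that
$$M_{t+1}\ge2h\,M_t\qquad(0\le t<h).\tag{3}$$
Let $c$ attain $M_t$, and let $\tau$ be the sign of $\Phi(c)$. By Lemma 4.2, some player $p$ beats all active players of $c$. Form $c^\rho$ by overwriting each entry of $c$ with $(p,-\tau)$, independently with probability $\rho$. Put
$$G(\rho)=\tau\,\mathbb E\,\Phi(c^\rho).$$
This is a polynomial of degree at most $d$. The active players of $c^\rho$ always form a chain of size at most $t+1$, so $|G|\le M_{t+1}$ on $[0,1]$.

If any entry is overwritten, the top card is an overwritten one. Then $f=-\tau$ for every choice of shares, so $\tau\Phi(c^\rho)<0$. Therefore $G(\rho)\le(1-\rho)^\theta M_t$, with equality at $\rho=0$. It follows that $G'(0)\le-\theta M_t$.

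Markov's inequality for polynomials states that $\max_{[0,1]}|G'|\le2D^2\max_{[0,1]}|G|$ when $\deg G\le D$. Taking $D=mh$ gives $\theta M_t\le2m^2h^2M_{t+1}$, which is (3).

**Step 2: such growth cannot last for $h$ steps.** Let $c$ attain $M_h$. By (3), it has exactly $h$ active players. For a set $U$ of these players, let $c_U$ be obtained by setting to zero the status of every card whose player lies in $U$.

Each $\Phi_I$ depends on at most $h-1$ statuses. So for each $I$ there is an active player whose membership in $U$ does not affect $\Phi_I(c_U)$. Consequently
$$\sum_U(-1)^{|U|}\Phi(c_U)=0.$$
Isolating the term $U=\emptyset$ and applying (3) gives
$$M_h\le\sum_{i=1}^h\binom hiM_{h-i}\le M_h\left[\Big(1+\frac1{2h}\Big)^h-1\right]\le(\sqrt e-1)M_h.$$
This contradicts $M_h>0$. $\square$

The proof uses only that $P$ is a sum of terms that each read at most $d$ positions. If the outputs of $H$ soft heads are added, clearing denominators gives such a sum with $Hd$ in place of $d$. The same lower bounds therefore hold for $Hd$.

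### 4.3 Extension to Constant Error

Logarithmic growth persists when errors are allowed. We first show this for a simple task over an alphabet of polynomial size.

**Proposition 4.3.** *For $N=2^h\ge2$ there are a 2-sparse task with $k=16N^2$ and a distribution on $\Sigma^N$ on which every hard head of order $d\ge1$ has accuracy at most $13/16+d/\log N$.*

*Proof.* A token is a player in $\mathbb Z_4^h$ together with a label in $[16]$. The task outputs the top token's label if the input is nonempty and its tokens are linearly ordered by "beats". Otherwise it outputs 1. There are no directed triangles, so the task is 2-sparse.

At every node of the 4-ary tree of prefixes, keep the children $a$ and $a+1$ for an independent uniform $a\in\mathbb Z_4$. The $N$ reachable leaves form a chain. Give them independent uniform labels, and put leaf $p$ at position $p\bmod2\in\{0,1\}^h$.

Let $\pi$ be the probability that the winning view contains the top token. Let $E_t$ be the event that it contains the top token but no token whose player first differs from the top player at index $t$.

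Let $u$ be the top player's prefix of length $t-1$. Condition on $u$, on the tokens outside its subtree, and on the contents that each of its four child subtrees would have. Only the choice $a$ at $u$ remains random. For each child $e$, let $V_e$ be the best view that uses at least one token from that child and none from the other children. The event $E_t$ forces $V_{a+1}$ to outrank $V_a$. This cannot hold for all four values of $a$, so $\Pr[E_t]\le3/4$.

Summing over $t$ gives $d\ge h(\pi-3/4)$. The best view omitting the top token is independent of that token's label. So the accuracy is at most $\pi+1/16$. $\square$

Over a larger alphabet we can match Theorem 3.3, including its quadratic dependence on $s$.

**Theorem 4.4** (Distributional Lower Bound). *For every $\eta\in(0,1)$ there are constants $c_\eta,N_\eta>0$ such that the following holds. Let $s\ge3$ and $N\ge\max(N_\eta,s^4\log^2N)$. There are a finite alphabet, a permutation-invariant $s$-sparse $f$ with outputs $\pm1$, and a distribution $\mathcal D_N$ such that, for $d\le c_\eta s^2\log N$:*

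- *every hard head of order $d$ has accuracy at most $1/2+\eta$;*
- *every soft head of order $d$ with values in $[-1,1]$ satisfies $\mathbb E[f(x)z(x)]\le2\eta$.*

The construction lets cards overlap, so that one input holds $N^{\Omega(s)}$ of them. A head that finds the top card must also read a card at a constant fraction of the $\Omega(s\log N)$ scales of rank, at a cost of $\Omega(s)$ positions per card. The proof is in Appendix A.

## 5 Conclusion

Sparsity of a task does imply that a head over small tuples can solve it. The tuples must be larger than the anchor sets by a factor of $s$ and a logarithm, and we have identified that logarithm in three settings. For permutation-invariant tasks it is independent of length. For general tasks, the order required can keep growing over a long range of lengths.

The results have limitations. The upper bounds use unrestricted score tables, and the lower bounds concern a single layer. The alphabet in Theorem 4.4 is very large. For soft heads, that theorem bounds the expected margin and does not bound the accuracy. Removing these last two restrictions is open, as is making Corollary 3.4 run in polynomial time for fixed $s$.

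## A Proof of Theorem 4.4

Set
$$m=\lfloor s/3\rfloor,\quad L=\lceil4/\eta\rceil,\quad h=\lfloor\tfrac m4\log_LN\rfloor,\quad R=L^h,\quad d=\lfloor\eta mh/16\rfloor.$$
Take $N_\eta=L^4$, so that $h\ge1$. Then $\eta mh/16\ge c_\eta s^2\log N$ for a suitable $c_\eta>0$, and it suffices to treat order $d$. Note that $R\le N^{m/4}$ and $d\le s^2\log N\le\sqrt N$.

**The cards.** There are nonempty sets $S_1,\dots,S_R\subseteq[N]$, each of size at most $m$, such that
$$\#\{a:S_a\subseteq I\}\le4d/m\le\eta h/4\qquad\text{whenever }|I|\le d.\tag{4}$$
To see this, form each $S_a$ from $m$ independent uniform positions, and put $r=\lfloor4d/m\rfloor+1$. The probability that some $d$-set contains $r$ of them is at most
$$N^dR^r(d/N)^{mr}\le N^{d-mr/4}<1.$$
We say that $I$ *covers* card $a$ if $S_a\subseteq I$.

**The task.** Let $\Sigma=[N]\times[Q]$, with $Q$ large. Each card $a$ has a status table $\chi_a:[Q]^{S_a}\to\{\pm1\}$. Each pair $a<b$ has a table $\chi_{ab}:[Q]^{S_a\cup S_b}\to\{\pm1\}$ that says which card beats the other. The *scope* of a table is the set of coordinates it reads.

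If two tokens share their first coordinate, set $f=+1$. Otherwise, card $a$ is active if the input contains a token $(i,y_i)$ for every $i\in S_a$. If there are active cards and the tables order them linearly, $f$ is the status of the top card. In all other cases $f=+1$. As in Section 4.1, $f$ is $3m$-sparse, and it is permutation-invariant.

For $y\in[Q]^N$, let $x(y)=((1,y_1),\dots,(N,y_N))$, and let $\omega(y)$ be the vector of all table values. Let $\mathcal D_N$ be the law of $x(y)$ for uniform $y$, conditioned on $\omega(y)$ ordering the cards linearly.

**The tables.** Let $\mathcal I$ be a family of position sets of size at most $d$. A table is *hidden from $\mathcal I$* if no member of $\mathcal I$ contains its scope. An *$\mathcal I$-event* is specified by a hard head, a set $I\in\mathcal I$ and a sign. It says that $(I,x_I)$ is the best view of $x(y)$ among those indexed by $\mathcal I$, and that its value is this sign.

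The next lemma is a version of the fact that random functions have small correlation with cylinder intersections (cf. Babai et al., 1992).

**Lemma A.1.** *For every $\delta>0$ and all large $Q$, there are tables with the following property. For every $\mathcal I$, every $\mathcal I$-event $E$, and all sign vectors $\omega,\omega'$ that differ in just one table, which is hidden from $\mathcal I$,*
$$\big|\Pr[E,\ \omega(y)=\omega]-\Pr[E,\ \omega(y)=\omega']\big|\le\delta,$$
*where $y$ is uniform in $[Q]^N$.*

*Proof.* Choose all table entries independently and uniformly. Fix a table $\chi$ with scope $U$, and condition on the other tables. The difference above equals $|\mathbb E_y[\chi(y_U)\mathbf1_{E'}(y)]|$, where $E'$ says that $E$ holds and the other tables agree with $\omega$.

Fix $y$ outside $U$. Each member of $\mathcal I$ misses a coordinate of $U$, so at most $V=2^NQ^{|U|-1}$ views indexed by $\mathcal I$ can now occur. The head affects $E'$ only through the order and values of these views, for which there are at most $V!\,2^V$ possibilities.

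Including the choices of $\mathcal I$, $I$, the sign, $\omega$ and the fixed coordinates, we obtain $\exp(O(Q^{|U|-1}\log Q))$ subsets of $[Q]^U$. The implied constant is independent of $Q$, and this collection of subsets does not depend on $\chi$.

For each subset, Hoeffding's inequality bounds the probability of correlation above $\delta$ in absolute value by $2\exp(-\delta^2Q^{|U|}/2)$. For large $Q$, a union bound over all subsets and tables is below one. Averaging over the fixed coordinates completes the proof. $\square$

Let $Q\to\infty$ and $\delta\to0$, with all other parameters fixed. The $o(1)$ terms below are uniform over heads.

Taking $\mathcal I=\{\emptyset\}$ and changing one table value at a time shows that $\omega(y)$ is asymptotically uniform. Under $\mathcal D_N$, it is therefore within $o(1)$ of a uniform ranking of the cards with independent uniform statuses. Since the number of sign vectors is independent of $Q$, the lemma also gives
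$$\Pr[E\mid\omega(y)=\omega]=\Pr[E\mid\omega(y)=\omega']+o(1)\tag{5}$$
for every $\mathcal I$-event $E$, whenever $\omega$ and $\omega'$ differ only in tables hidden from $\mathcal I$.

**A hard head rarely covers the top card.** Let $I^*$ index the winning view, and let $\pi$ be the probability that it covers the top card. For $t\in[h]$, split the top $L^t$ cards into $L$ blocks of $L^{t-1}$ consecutive ranks. Let $E_t$ be the event that $I^*$ covers a card of the first block and no card of the other $L-1$ blocks. We claim that
$$\Pr[E_t]\le1/L+o(1).\tag{6}$$

Condition on $\omega(y)$ up to reordering these blocks. The $L!$ orders are equally likely up to $o(1)$. Let $\mathcal I$ consist of the sets of size at most $d$ that cover cards from exactly one block; they may also cover lower-ranked cards. This family does not depend on the order of the blocks. If it is empty, $E_t$ is impossible.

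Otherwise, reordering the blocks changes only tables $\chi_{ab}$ with $a$ and $b$ in different blocks, and these are hidden from $\mathcal I$. By (5), the best member of $\mathcal I$ has the same distribution under all orders, up to $o(1)$. Its block therefore comes first with probability $1/L+o(1)$. On $E_t$, this best member is $I^*$ and its block does come first. This proves (6).

If $I^*$ covers the top card and $E_t$ fails, then $I^*$ covers a card with rank in $(L^{t-1},L^t]$. These ranges are disjoint, so (4) and (6) give
$$h\,(\pi-1/L-o(1))\le\eta h/4.$$
Hence $\pi\le\eta/2+o(1)$.

**Accuracy of hard heads.** Condition on all of $\omega(y)$ except the status of the top card, which is $f(x)$. Let $\mathcal I$ consist of the sets of size at most $d$ that do not cover that card. Its status table is hidden from $\mathcal I$. By (5), the best view indexed by $\mathcal I$ has value $f(x)$ with probability $1/2+o(1)$.

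The head outputs this value unless $I^*$ covers the top card. Its accuracy is thus at most $1/2+\pi+o(1)$, which is at most $1/2+\eta$ for large $Q$.

**Soft heads.** We use the standard Gumbel-max identity. Add an independent standard Gumbel variable to the score of every possible view. Independently round every value to $\pm1$, preserving its mean. On each input, the resulting random hard head selects each view with its softmax probability, so its expected output is $z(x)$. Every realization has accuracy at most $1/2+\eta$. Therefore $\mathbb E[f(x)z(x)]\le2\eta$. $\square$

## B Proofs of Lemmas 3.2 and 4.2

*Proof of Lemma 3.2.* By (2), members with the same anchor have the same label, which we call the *color* of that anchor. Say that anchor $A$ *kills* anchor $B$ if no member with anchor $B$ contains $A$. By (2), of two anchors with different colors, at least one kills the other.

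Start with $W=\emptyset$. A *survivor* is the anchor of a member containing $W$. A *conflict* is an unordered pair of survivors with different colors. Suppose there are $C\ge1$ conflicts.

Say that one conflict *hits* another if an element of the first kills an element of the second. Given any two conflicts, possibly equal, some element of one differs in color from some element of the other, so at least one hits the other. Some conflict therefore hits at least $C/2$ conflicts. One of its two elements, say $A$, kills an element in each of at least $C/4$ conflicts.

Replace $W$ by $W\cup A$. Since $A$ was a survivor, some member still contains $W$. No new survivors appear, and anchors killed by $A$ no longer survive. So at most $3C/4$ conflicts remain.

Initially $C\le K^2/2$. If round $t$ takes place, then $(4/3)^{t-1}\le K^2/2$, so $t\le2\log K/\log(4/3)\le5\log K$. When no conflict remains, all members containing $W$ have the same label. Choose one of them as $X^*$ and add $A(X^*)$ to $W$. $\square$

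*Proof of Lemma 4.2.* The empty chain is trivial. Otherwise let $p$ be the top player. Each other member first differs from $p$ at one index, so some $t\in[h]$ is not such an index. Obtain $p'$ from $p$ by adding 1 to digit $t$. Then $p'$ beats $p$.

A member that first differs from $p$ before index $t$ loses to $p'$ exactly as it loses to $p$. A member that first differs from $p$ after index $t$ agrees with $p$ through index $t$, so it loses to $p'$ at that index. $\square$
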